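# A short derivation of an algorithm for multiplying hyperbolic octonions with 26 multiplications and 90 additions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cariow, Cariowa and Knapiński showed that two hyperbolic octonions, defined by the multiplication table in their paper, can be multiplied with 26 real multiplications and 92 real additions. Sign changes and scalings by powers of two are not counted. We give a short, self-contained proof of this result, and it needs only 90 additions under the same conventions. Once six terms are set aside, taking sums and differences of coordinates turns the product into two matrix–vector products of order four. Both matrices are skew-symmetric off the diagonal, so a classical one-line identity evaluates each with ten multiplications.

**Keywords:** hyperbolic octonion, bilinear algorithm, skew-symmetric matrix.

## 1. Introduction

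Computations with hypercomplex numbers, as used in signal and image processing, spend much of their effort on products. Evaluated term by term, a product in dimension eight takes 64 real multiplications, so it is useful to trade some of them for additions. Algorithms that do so are known for quaternions [1], octonions [2] and split-octonions [3]. More recently, Jain [4] certified by computer that the real tensor rank of the ordinary octonion product is at most 25, and Lemley [5] gave a quasilinear algorithm for the real Cayley–Dickson algebras.

The algebra considered here differs from all of these. It was treated by Cariow, Cariowa and Knapiński [6], who obtained 26 multiplications and 92 additions. Their derivation is the only earlier one we know. It uses three stages of Hadamard factorization and three sparse correction matrices. It ends with a product of fourteen matrices of sizes up to $24\times24$ and a separate procedure for computing coefficients.

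The purpose of this paper is to prove the same result from two elementary identities, (5) and (7) below. From [6] we keep the plan of splitting the product into two blocks of order four and six leftover terms. The sum and difference coordinates are those of Zorn's vector matrices [7], and they are also used in [5, 6]. Identity (7) is the skew-symmetric form of a known device for symmetric matrices, which goes back at least to Fiduccia [8] and is developed systematically by Solomonik and Demmel [9]. The new step is a choice of the six leftover terms that makes this device apply directly to both blocks. No result from these works is assumed.

## 2. Preliminary Remarks

Following [6], a hyperbolic octonion is a real linear combination of $1,e_1,e_2,e_3,\varepsilon_4,\varepsilon_5,\varepsilon_6,\varepsilon_7$. Multiplication is bilinear, has identity $1$, and is given on the other basis elements by Table 1.

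Table 1. Products of basis elements (row times column)

| × | $e_1$ | $e_2$ | $e_3$ | $\varepsilon_4$ | $\varepsilon_5$ | $\varepsilon_6$ | $\varepsilon_7$ |
|---|---|---|---|---|---|---|---|
| $e_1$ | $-1$ | $e_3$ | $-e_2$ | $\varepsilon_5$ | $\varepsilon_4$ | $-\varepsilon_7$ | $\varepsilon_6$ |
| $e_2$ | $-e_3$ | $-1$ | $e_1$ | $\varepsilon_6$ | $\varepsilon_7$ | $\varepsilon_4$ | $-\varepsilon_5$ |
| $e_3$ | $e_2$ | $-e_1$ | $-1$ | $\varepsilon_7$ | $-\varepsilon_6$ | $\varepsilon_5$ | $\varepsilon_4$ |
| $\varepsilon_4$ | $-\varepsilon_5$ | $-\varepsilon_6$ | $-\varepsilon_7$ | $1$ | $e_1$ | $e_2$ | $e_3$ |
| $\varepsilon_5$ | $-\varepsilon_4$ | $-\varepsilon_7$ | $\varepsilon_6$ | $-e_1$ | $1$ | $e_3$ | $-e_2$ |
| $\varepsilon_6$ | $\varepsilon_7$ | $-\varepsilon_4$ | $-\varepsilon_5$ | $-e_2$ | $-e_3$ | $1$ | $e_1$ |
| $\varepsilon_7$ | $-\varepsilon_6$ | $\varepsilon_5$ | $-\varepsilon_4$ | $-e_3$ | $e_2$ | $-e_1$ | $1$ |

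Some authors use the same name for the split-octonions. Table 1 defines a different algebra: it is not alternative, since $e_1(e_1\varepsilon_4)=\varepsilon_4$ whereas $(e_1e_1)\varepsilon_4=-\varepsilon_4$. All statements below, like those of [6], concern Table 1.

Let $x_0,\dots,x_7$ be the coordinates of the left factor, $b_0,\dots,b_7$ those of the right factor, and $y_0,\dots,y_7$ those of the product. The table gives

$$
\begin{bmatrix}y_0\\y_1\\y_2\\y_3\\y_4\\y_5\\y_6\\y_7\end{bmatrix}
=
\left[\begin{array}{rrrr|rrrr}
b_0&-b_1&-b_2&-b_3&b_4&b_5&b_6&b_7\\
b_1&b_0&b_3&-b_2&b_5&-b_4&b_7&-b_6\\
b_2&-b_3&b_0&b_1&b_6&-b_7&-b_4&b_5\\
b_3&b_2&-b_1&b_0&b_7&b_6&-b_5&-b_4\\ \hline
b_4&b_5&b_6&b_7&b_0&-b_1&-b_2&-b_3\\
b_5&b_4&-b_7&b_6&-b_1&b_0&-b_3&b_2\\
b_6&b_7&b_4&-b_5&-b_2&b_3&b_0&-b_1\\
b_7&-b_6&b_5&b_4&-b_3&-b_2&b_1&b_0
\end{array}\right]
\begin{bmatrix}x_0\\x_1\\x_2\\x_3\\x_4\\x_5\\x_6\\x_7\end{bmatrix}.
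\qquad(1)
$$

Group the coordinates into three-dimensional vectors:

$$
\begin{aligned}
\mathbf u&=[x_1,x_2,x_3]^T, &\quad \mathbf p&=[b_1,b_2,b_3]^T, &\quad \mathbf f&=[y_1,y_2,y_3]^T,\\
\mathbf v&=[x_5,x_6,x_7]^T, &\quad \mathbf q&=[b_5,b_6,b_7]^T, &\quad \mathbf g&=[y_5,y_6,y_7]^T.
\end{aligned}
$$

With the usual dot and cross products, the rows of (1) read

$$
\begin{aligned}
y_0&=x_0b_0+x_4b_4-\mathbf u\cdot\mathbf p+\mathbf v\cdot\mathbf q,\\
y_4&=x_0b_4+x_4b_0+\mathbf u\cdot\mathbf q-\mathbf v\cdot\mathbf p,\\
\mathbf f&=x_0\mathbf p+x_4\mathbf q+b_0\mathbf u-b_4\mathbf v+\mathbf u\times\mathbf p+\mathbf v\times\mathbf q,\\
\mathbf g&=x_0\mathbf q-x_4\mathbf p+b_4\mathbf u+b_0\mathbf v-\mathbf u\times\mathbf q-\mathbf v\times\mathbf p.
\end{aligned}
\qquad(2)
$$

We count operations as in [6]. A subtraction counts as an addition, and sign changes and scalings by powers of two are free. Both factors are variable, so all work on either of them is counted. Sections 3 and 4 prove the following statement, which contains the result of [6].

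**Theorem.** *Under these conventions, the product (1) of any two hyperbolic octonions can be computed by a bilinear algorithm with 26 real multiplications and 90 real additions.*

## 3. Synthesis of the algorithm

First we set aside six products, collected in the vector

$$
\mathbf c=[c_1,c_2,c_3]^T=2(x_4\mathbf q+b_0\mathbf u).\qquad(3)
$$

Subtracting $\mathbf c$ from $\mathbf f$ reverses the signs of the terms $x_4\mathbf q$ and $b_0\mathbf u$ in (2).

Next, for each sign $\sigma=\pm1$, we put

$$
z_0=x_0+\sigma x_4,\quad \mathbf z=\mathbf u+\sigma\mathbf v,\quad
\beta=b_0+\sigma b_4,\quad \mathbf s=\mathbf p+\sigma\mathbf q,\quad \mathbf r=\mathbf p-\sigma\mathbf q.
\qquad(4)
$$

Since $\sigma^2=1$, expanding gives

$$
\begin{aligned}
\beta z_0-\mathbf r\cdot\mathbf z&=(x_0b_0+x_4b_4-\mathbf u\cdot\mathbf p+\mathbf v\cdot\mathbf q)+\sigma(x_0b_4+x_4b_0+\mathbf u\cdot\mathbf q-\mathbf v\cdot\mathbf p),\\
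z_0\mathbf r&=(x_0\mathbf p-x_4\mathbf q)-\sigma(x_0\mathbf q-x_4\mathbf p),\\
-\beta\mathbf z&=(-b_0\mathbf u-b_4\mathbf v)-\sigma(b_4\mathbf u+b_0\mathbf v),\\
\mathbf z\times\mathbf s&=(\mathbf u\times\mathbf p+\mathbf v\times\mathbf q)-\sigma(-\mathbf u\times\mathbf q-\mathbf v\times\mathbf p).
\end{aligned}
$$

By (2), the first line equals $y_0+\sigma y_4$, and the other three add up to $(\mathbf f-\mathbf c)-\sigma\mathbf g$. In matrix form this says

$$
\begin{bmatrix}y_0+\sigma y_4\\ y_1-\sigma y_5-c_1\\ y_2-\sigma y_6-c_2\\ y_3-\sigma y_7-c_3\end{bmatrix}
=
\left[\begin{array}{rrrr}
\beta&-r_1&-r_2&-r_3\\
r_1&-\beta&s_3&-s_2\\
r_2&-s_3&-\beta&s_1\\
r_3&s_2&-s_1&-\beta
\end{array}\right]
\begin{bmatrix}z_0\\z_1\\z_2\\z_3\end{bmatrix}.
\qquad(5)
$$

Denote the entries of this matrix by $m_{ij}$ and the components of (5) by $w_i$, where $0\le i,j\le3$. We have $m_{ji}=-m_{ij}$ whenever $i\ne j$. Define

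$$
d_i=m_{ii}-\sum_{j\ne i}m_{ij},\qquad t_{ij}=m_{ij}(z_i+z_j)\quad(i\ne j).\qquad(6)
$$

Then $t_{ji}=-t_{ij}$, so only the six products $t_{ij}$ with $i<j$ have to be computed. Moreover,

$$
w_i=\sum_{j=0}^{3}m_{ij}z_j=d_iz_i+\sum_{j\ne i}t_{ij},\qquad(7)
$$

because the terms $m_{ij}z_i$ with $j\ne i$ cancel on the right.

Finally, let $w_i^+$ and $w_i^-$ be the values of (7) for $\sigma=1$ and $\sigma=-1$. Adding and subtracting the two instances of (5) recovers the product:

$$
\begin{aligned}
y_0&=\tfrac12(w_0^++w_0^-), &\quad y_4&=\tfrac12(w_0^+-w_0^-),\\
y_i&=\tfrac12(w_i^++w_i^-)+c_i, &\quad y_{i+4}&=\tfrac12(w_i^--w_i^+),\qquad i=1,2,3.
\end{aligned}
\qquad(8)
$$

The algorithm therefore evaluates (3), then (4), (6) and (7) for both signs, and then (8).

## 4. Estimation of computational complexity

Changing the sign $\sigma$ interchanges $\mathbf r$ and $\mathbf s$. Hence the two instances of (4) together require only the sixteen numbers $x_i\pm x_{i+4}$ and $b_i\pm b_{i+4}$, $i=0,1,2,3$. Each $d_i$ and each $w_i$ is a signed sum of four terms and costs three additions. Table 2 lists all the counted operations.

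Table 2. Cost of the algorithm, for both signs together

| Quantities | Formula | Multiplications | Additions |
|---|---|---|---|
| three components of $\mathbf c$ | (3) | 6 | 3 |
| sixteen sums and differences | (4) | 0 | 16 |
| eight coefficients $d_i$ | (6) | 0 | 24 |
| twelve products $t_{ij}$ with $i<j$ | (6) | 12 | 12 |
| eight values $w_i^\pm$ | (7) | 8 | 24 |
| outputs $y_0,\dots,y_7$ | (8) | 0 | 8 + 3 |
| **Total** | | **26** | **90** |

The only scalings are three doublings in (3) and eight halvings in (8). Each of the 26 products multiplies a linear form in the $x_i$ by a linear form in the $b_i$, and the outputs are fixed linear combinations of these products. The algorithm is thus bilinear, and the theorem is proved. ∎

## 5. Conclusion

We have shown that the product defined by Table 1 can be computed with 26 real multiplications and 90 real additions, apart from sign changes and scalings by powers of two. This makes 116 counted operations, against 118 in [6] and 120 for direct evaluation. We do not claim that these counts are minimal.

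The simplification comes from the choice (3). In [6] the six terms set aside are those of $x_0\mathbf q$ and $b_0\mathbf u$. In each resulting block, the first row and the first column then contain different linear forms, and the blocks are processed through two further sparse corrections and two further Hadamard stages. Setting aside $x_4\mathbf q$ in place of $x_0\mathbf q$ makes the first row and column agree up to sign, and identity (7) replaces all of those steps.
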